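# Chaotic Flash Switching in 2-Agent Loss-Aversion-Based Noncooperative Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—The long-run behavior of two agents with scalar states and quadratic payoffs is studied under the loss-averse pseudo-gradient dynamics of Yan and Hayakawa. Although the state is planar, the dynamics can be chaotic. Fix the best-response lines, and let the sensitivities and the remaining payoff terms vary. We prove that some choice produces a chaotic attractor if and only if alternating best responses spiral away from the Nash equilibrium. Otherwise, every bounded trajectory converges. The attractors we construct are thin, but they persist under perturbation of all parameters. As the damping $\delta$ of the game tends to zero, the least loss aversion that permits them, measured by the product of the two sensitivity ratios, is $1+2\pi\delta+o(\delta)$. We also give a game with strictly concave payoffs in which a single, strongly loss-averse agent creates a horseshoe of large amplitude.

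## I. Introduction

Pseudo-gradient dynamics [1] are a basic model of selfish adjustment. Each agent follows the slope of its own payoff at a speed set by a sensitivity parameter. With two agents, scalar states and constant sensitivities, the result is a smooth planar flow, and the Poincaré–Bendixson theorem excludes chaos.

Sensitivities need not be constant, however. Bowling and Veloso [2] let an agent move faster when it is losing. Yan and Hayakawa [3] modeled loss aversion by letting an agent slow down while its payoff falls. For two agents with quadratic payoffs, they observed that the domains of the four resulting modes can overlap. They also found *flash switching*, in which one agent's switch immediately triggers the other's. Their stability criteria are local, except when both payoff gradients vanish at the equilibrium. In that case the return map is linear, and the same switches recur in every revolution. This leaves a natural question: must a bounded trajectory settle into an equilibrium or a periodic pattern?

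The chaotic learning dynamics known to us use either discrete time [4], [5] or a state space of dimension at least three, as in [6]. Czechowski and Piliouras [7] exclude chaos for a class of continuous-time learning dynamics that covers all $2\times2$ games. Outside game theory, planar systems can be made chaotic by hysteresis [8], [9] or by state resets [10], and quantized control can turn a small instability into "micro-chaos" [11]. Those constructions do not apply directly to [3], where the state never jumps, all modes share one equilibrium, and the same two payoffs determine both the vector fields and the switching curves.

In this paper, we show that the model of [3] can be chaotic, and we determine exactly which best-response lines allow this for some choice of the other parameters. A flash switch occurs only when the oscillation exceeds a threshold, and it pushes the trajectory inward. When the threshold lies next to a repelling cycle, the two effects produce a trapping interval with a uniformly expanding return map. We also find, to leading order for weak damping, how much loss aversion this requires. To our knowledge, these are the first chaos results for the model.

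Section II recalls the model. Section III constructs the cycles and computes the effect of a flash switch. Section IV states the main results, Section V gives examples, and Section VI concludes. All proofs are in the Appendix.

*Notations.* The open quadrants of the $(u,v)$-plane are $Q_1,\dots,Q_4$, in counterclockwise order. We write $\det[\xi,\zeta]$ for the determinant with columns $\xi,\zeta$. The *multiplier* of a periodic orbit is the derivative of its return map at the orbit.

## II. Problem Formulation

### A. Quadratic Payoffs and Externalities

Agent $i\in\{1,2\}$ controls $x_i\in\mathbb R$ and receives

$$J_i(x)=\tfrac12x^{\mathrm T}A_ix+b_i^{\mathrm T}x,\qquad A_i=\begin{bmatrix}a^i_{11}&a^i_{12}\\a^i_{12}&a^i_{22}\end{bmatrix},\quad b_i=\begin{bmatrix}b^i_1\\b^i_2\end{bmatrix}.$$

As in [3], we assume $a^i_{ii}<0$ and

$$\chi\triangleq\frac{a^1_{12}a^2_{12}}{a^1_{11}a^2_{22}}\neq1 .$$

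Let $u\triangleq\partial J_1/\partial x_1$ and $v\triangleq\partial J_2/\partial x_2$. The best-response lines $u=0$ and $v=0$ meet at the unique Nash equilibrium $x^*$. One round of alternating best responses multiplies the deviation from $x^*$ by $\chi$, so these responses spiral outward exactly when $\chi<-1$. For $\chi<0$, we call $\delta\triangleq(-\chi)^{-1/2}$ the *damping*.

The six coefficients of $u$ and $v$ are the *strategic parameters*. The other four, $a^1_{22},b^1_2,a^2_{11},b^2_1$, are the *externality parameters*. They have no effect on agents with constant sensitivities.

### B. Loss-Averse Dynamics

The dynamics of [3] are

$$\dot x_1=\alpha_1u,\quad \dot x_2=\alpha_2v,\qquad
\alpha_i(t)=\begin{cases}\alpha_i^{\rm L},&\dot J_i(t^-)<0,\\ \alpha_i^{\rm H},&\dot J_i(t^-)>0,\end{cases}\tag{1}$$

with $0<\alpha_i^{\rm L}\le\alpha_i^{\rm H}$. An agent keeps its sensitivity until its rate $\dot J_i$ reaches zero or jumps across zero. The modes are LL, HL, LH and HH, with agent 1 listed first. An agent with $\alpha_i^{\rm L}=\alpha_i^{\rm H}$ is *loss-neutral*. The *total loss aversion* is

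$$\lambda\triangleq\frac{\alpha_1^{\rm H}\alpha_2^{\rm H}}{\alpha_1^{\rm L}\alpha_2^{\rm L}} .$$

In mode $k$, the payoff rates are

$$\dot J_1^k=\alpha_1^ku^2+\alpha_2^kv\frac{\partial J_1}{\partial x_2},\qquad
\dot J_2^k=\alpha_2^kv^2+\alpha_1^ku\frac{\partial J_2}{\partial x_1}.\tag{2}$$

We call a switch of agent $i$ *regular* if:

- its rate has a simple zero along the incoming arc;
- $\partial J_i/\partial x_i\ne0$ at that point;
- the other agent is loss-neutral, or its rate has the same nonzero sign before and after the switch.

By (2), the switching agent's rate then jumps to the sign required by its new sensitivity. By the implicit function theorem, a finite arc with only regular switches persists under small changes of the initial state and parameters, and its switching points depend smoothly on them. If a switch instead makes the other agent switch immediately, it is a *flash switch* [3].

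## III. Repelling Cycles and Flash Thresholds

Let $\chi<0$. Translate $x^*$ to the origin, reflect and rescale $x_2$, and multiply the payoffs by positive constants. These operations preserve the form of (1) and both sensitivity ratios. Up to additive constants, they give

$$\begin{aligned}
J_1&=-\tfrac\delta2x_1^2-x_1x_2+\tfrac{m_1}2x_2^2+d_1x_2,\\
J_2&=-\tfrac\delta2x_2^2+x_1x_2+\tfrac{m_2}2x_1^2+d_2x_1,
\end{aligned}\tag{3}$$

where $m_i,d_i$ are the externality parameters. Then

$$(1+\delta^2)x_1=v-\delta u,\qquad(1+\delta^2)x_2=-(u+\delta v),\tag{4}$$

$$\dot u=-\delta\alpha_1u-\alpha_2v,\qquad\dot v=\alpha_1u-\delta\alpha_2v.\tag{5}$$

Every mode is Hurwitz.

We first study a *base system*, in which agent 1 is loss-neutral with $\alpha_1=1$. Agent 2 has sensitivities $\ell<h$ and payoff $J_2=(cx_1-v^2/2)/\delta$, which corresponds to $m_2=-1/\delta$ and $d_2=c/\delta$. For $\alpha_2=\beta\in\{\ell,h\}$, the vector field and the scaled payoff rate are

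$$f_\beta\triangleq(-\delta u-\beta v,\;u-\delta\beta v),\qquad g_\beta\triangleq\delta\dot J_2=(c-v)u+\delta\beta v^2.\tag{6}$$

**Definition 1.** Let $c>0$ and $\delta^2\ell<1$. A *base cycle* is a periodic orbit of the base system that circles the origin once and has exactly four switches, all regular. In order, they are $S_1\in Q_1$ ($h\to\ell$), $S_2\in Q_1$ ($\ell\to h$), $S_3\in Q_2$ ($h\to\ell$) and $S_4\in Q_3$ ($\ell\to h$). We also require $v(S_2)>2c$.

**Lemma 1.**

1. *For every $\delta\in(0,1)$ and $\nu>1$, some base system has a base cycle with multiplier $\nu$.*
2. *Fix $c\in(0,\frac12)$. For all sufficiently small $\delta>0$, there is a base cycle with multiplier in $(1,2)$ and with $h=1/\ell=e^s$, where $s=\pi\delta/(1-c^2)+O(\delta^2)$.*

We now make agent 1 slightly loss-averse. Its externality parameters are chosen so that the switch at $S_2$ is on the verge of being a flash switch.

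**Lemma 2.** *Consider a base cycle with multiplier $\nu>1$, and let $Z>0$. Put $\alpha_1^{\rm H}=1$ and $\alpha_1^{\rm L}=1-\varepsilon$. There is $m_1$ such that, for every sufficiently small $\varepsilon>0$, one can choose $d_1>0$ and a coordinate $z$ on an arc of the curve $\dot J_2^{\rm HL}=0$ with the following properties.*

1. *A trajectory arriving in mode HL at $z\in[-Z,Z]$ makes a regular switch to HH if $z<0$, and the flash switch ${\rm HL}\to{\rm HH}\to{\rm LH}$ if $z\ge0$. It then makes one revolution near the base cycle with only regular switches, and arrives in mode HL at a point $F(z)$.*
2. *The two branches of $F$ extend smoothly to $[-Z,0]$ and $[0,Z]$. As $\varepsilon\to0$, they converge in $C^1$ to the branches of*

$$F_0(z)=\begin{cases}\nu z+\frac12,&z<0,\\ \nu z-\frac12,&z\ge0.\end{cases}\tag{7}$$

3. *For fixed $\varepsilon$, property 1 persists under small changes of all payoff coefficients and sensitivities, and the branches vary continuously in $C^1$.*

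*The arc $|z|\le Z$ has length of order $\varepsilon^2$.*

**Remark 1.** Along a bounded orbit of (7), let $\omega_n=1$ if the $n$th arrival is a flash switch and $\omega_n=-1$ otherwise. Then $z_0=\frac12\sum_{n\ge0}\omega_n\nu^{-n-1}$. In the limit, the flash switches therefore write out the signed digits of the initial condition in base $\nu$.

## IV. Chaos Analysis

We first state what we mean by a chaotic attractor.

**Definition 2.** System (1) has a *chaotic flash attractor* if the curve $\dot J_2^{\rm HL}=0$ contains a compact arc $I\cong[-Z,Z]$, transversal to the HL field, with these properties:

- A trajectory arriving at $z\in I$ in mode HL circles $x^*$ once, in uniformly bounded time, and arrives in mode HL at a point $F(z)$. The closure of $F(I)$ lies in the interior of $I$.
- The switch at $z$ is a flash switch exactly when $z\ge0$. All other switches are regular.
- The branches of $F$ extend smoothly to $[-Z,0]$ and $[0,Z]$, and $\nu_0\triangleq\inf F'>1$.

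A property is *robust* if it persists under all sufficiently small changes of all payoff coefficients and all four sensitivities.

By transversality, an open set of initial states in mode HL reaches $I$. The resulting trajectories have Lyapunov exponent at least $\log\nu_0$ per revolution. The *flash sequence* of a point of $I$ records which of its arrivals are flash switches.

**Proposition 1.** *For a chaotic flash attractor, the following hold.*

1. *Distinct points of $I$ have distinct flash sequences, so only countably many have an eventually periodic one. At least $\nu_0^n$ different flash words of length $n$ occur.*
2. *The map $F$ has a unique absolutely continuous invariant probability measure. For Lebesgue-almost every point of $I$, the fraction of arrivals that are flash switches converges to the same number in $(0,1)$.*

The next lemma gives the opposite conclusion. Its proof uses the classical worst-trajectory comparison for planar switched systems; see, e.g., [12]. From now on, trajectories are defined for all $t\ge0$.

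**Lemma 3.** *If $\chi\ge0$, every bounded trajectory converges to $x^*$. If $\chi<0$, and either $\delta\ge1$ or*

$$\log\lambda<\frac{2\pi\delta}{1+\delta^2},\tag{8}$$

*then every trajectory converges to $x^*$. Both statements hold for arbitrary measurable sensitivities $\alpha_i(t)\in[\alpha_i^{\rm L},\alpha_i^{\rm H}]$.*

In particular, Lemma 3 does not depend on how degenerate switches are resolved.

### A. Best-Response Lines That Allow Chaos

**Theorem 1.** *Fix the strategic parameters, and let the externality parameters and sensitivities vary. The following statements are equivalent:*

1. *$a^1_{12}a^2_{12}<-a^1_{11}a^2_{22}$, that is, $\chi<-1$.*
2. *For some choice, (1) has a bounded trajectory that does not converge to $x^*$.*
3. *For some choice, (1) has a robust chaotic flash attractor.*

*If they hold, then for any $1<\nu_-<\nu_+<2$ the attractor can be chosen with $\nu_-<F'<\nu_+$. For another choice of parameters, every binary sequence is the flash sequence of a bounded trajectory, and this property is also robust.*

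**Remark 2.** For the games in statement 1, $x^*$ is globally exponentially stable under every pair of constant sensitivities. The chaos is therefore caused by loss aversion. The systems we construct have $d_1d_2\ne0$, so they belong to the generic Case 1 of [3].

### B. Amount of Loss Aversion Required

**Theorem 2.** *For $0<\delta<1$, let $\lambda_{\rm c}(\delta)$ be the infimum of $\lambda$ over all systems with damping $\delta$ that have a robust chaotic flash attractor. Then*

$$\log\lambda_{\rm c}(\delta)\ge\frac{2\pi\delta}{1+\delta^2},\qquad\text{and}\qquad\lambda_{\rm c}(\delta)=1+2\pi\delta+o(\delta)\quad\text{as }\delta\to0 .$$

*The asymptotic formula remains true if all four modes are required to have nonreal eigenvalues, as in [3, Assumption 1].*

Thus arbitrarily weak loss aversion can cause chaos in a sufficiently weakly damped game. By Lemma 3, chaos requires, to leading order, no more loss aversion than any other failure of convergence.

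### C. Large Oscillations with One Loss-Averse Agent

The preceding construction uses two loss-averse agents and gives a thin attractor. Irregular motion also occurs on a large scale with only one. Let $\eta=1/500$, and let $\sigma>1$ solve $\sigma-1/\sigma=\eta$. Consider

$$\begin{aligned}
J_1&=-\tfrac12(x_1+x_2/\sigma)^2-\tfrac12x_2^2-\sigma x_2,&\alpha_1^{\rm H}&=\sigma+1/\sigma,\\
J_2&=-\tfrac\eta2x_2^2+x_1x_2-\tfrac1\eta x_1^2+x_1,&\alpha_2^{\rm H}&=\alpha_2^{\rm L}=1 .
\end{aligned}\tag{9}$$

Both payoffs are strictly concave in $x$, and $x^*=0$. Let $r_0,r_1,\dots$ be the values of $-x_2$ at the successive crossings of the half-line $\{v=0,\ x_2<0\}$.

**Theorem 3.** *Consider (9) with $\alpha_1^{\rm L}>0$ sufficiently small. For every set $N$ of nonnegative integers that contains $0$ and whose elements are at least $6$ apart, there is a trajectory with*

$$r_n\in[10,20]\quad(n\in N),\qquad r_n\in[0.02,1.51]\quad(n\notin N).$$

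### D. Discussion on the Role of Overlapping Domains

Trajectories of a smooth planar flow cannot cross, so its return maps are monotone. The map (7) is not monotone, because the domains of the modes LH and HH overlap. By (2), both modes are consistent near $S_2$ in the strip $0<\dot J_1^{\rm HH}<\varepsilon u^2$.

A trajectory that has just made a flash switch crosses this strip in mode LH. A neighbor that narrowly avoided the flash crosses it in mode HH. The crossing time and the difference between the two fields are both of order $\varepsilon$. This produces the jump of order $\varepsilon^2$ that reverses the order of the two trajectories.

## V. Illustrative Examples

*Example 1.* The two games in [3, Section V] have $\chi=-3$ and $\chi=-4$. By Theorem 1, each becomes chaotic after a suitable change of externality parameters and sensitivities, with its best-response lines unchanged. By Lemma 3, this requires $\lambda\ge e^{\sqrt3\pi/2}\approx15.2$ and $\lambda\ge e^{4\pi/5}\approx12.3$, respectively. The first example in [3] has $\lambda=6$, so its trajectories converge for all externality parameters. The second, which is unstable, has $\lambda=54$.

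*Example 2.* For the game (9), define

$$R(t)\triangleq e^{\sigma t}\sin t,\qquad\Phi(t)\triangleq e^{-\sigma\pi}\sin t\,(1000\sin t-\cos t).\tag{10}$$

The proof of Theorem 3 shows that, as $\alpha_1^{\rm L}\to0$, one revolution sends the amplitude $R(t)$ to $\Phi(t)+o(1)$ for $t\in[0.02,0.77]$. It sends $r\in[10,20]$ exactly to $e^{-2\pi\sigma}r\approx0.0018557\,r$. The following values are rounded to four significant digits.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $t_j$ | 0.02 | 0.035 | 0.048 | 0.085 | 0.22 | 0.77 |
| $R(t_j)$ | 0.02040 | 0.03624 | 0.05034 | 0.09244 | 0.2720 | 1.505 |
| $\Phi(t_j)$ | 0.01637 | 0.05124 | 0.09711 | 0.3068 | 2.042 | 20.85 |

At moderate amplitudes, agent 1 hesitates once per revolution, and the oscillation grows. At large amplitudes its payoff rises throughout the revolution, so it never hesitates, and the oscillation collapses.

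## VI. Conclusion

We showed that two loss-averse agents with quadratic payoffs have a robust chaotic attractor, for suitable externality parameters and sensitivities, exactly when alternating best responses spiral outward. We determined the required loss aversion to leading order for weak damping. The exact value of $\lambda_{\rm c}(\delta)$ remains open. The horseshoe in Theorem 3 is not claimed to be attracting, and we leave open whether one loss-averse agent can produce a robust chaotic attractor.

## Appendix

*Proof of Lemma 1, part 1:* We take $h$ large and vary $c$ from zero to the value at which the first switch becomes tangential. Along this range the derivative of the return map becomes unbounded, while $\ell$ can be used to close the orbit.

*Step 1: The range of $\ell$.* Follow $f_\ell$ from $(u,v)=(1,0)$. Since $f_\ell$ is Hurwitz and $\dot v(0)=1$, the function $v$ has a first critical point. It occurs at a point $V(\ell)(\delta\ell,1)\in Q_1$. There $\ddot v=\dot u<0$, so $V$ is continuous.

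Because $u+\delta v$ decreases while $v>0$, we have $V\le1/\delta$. For $\ell=0$ the orbit has $v=(1-e^{-\delta t})/\delta$, so $V\to1/\delta$ as $\ell\to0$. Hence

$$\mu(\ell)\triangleq(1-\delta^2\ell)V(\ell)/\delta$$

tends to $\delta^{-2}>1$ as $\ell\to0$, and to $0$ as $\ell\to\delta^{-2}$. Fix $0<\ell_1<\ell_2<\delta^{-2}$ with $\mu(\ell_1)>1>\mu(\ell_2)$. The estimates below are for $h\to\infty$. They are uniform in $\ell\in[\ell_1,\ell_2]$ and in the parameter $t_1$ introduced next.

*Step 2: The first switch.* Let $\gamma(t)$ be the $f_h$-orbit from $(1,0)$, and put $W(t)=v(1-\delta hv/u)$ along it. In the variables $\theta=\delta ht$ and $Y=\delta hv$,

$$\frac{du}{d\theta}=-\frac{u+Y/\delta^2}{h},\qquad\frac{dY}{d\theta}=u-Y.$$

Thus $u\to1$ and $\delta hW\to e^{-\theta}(1-e^{-\theta})$ in $C^2$ on bounded $\theta$-intervals. It follows that $W$ has a first critical point $t_g\sim(\log2)/(\delta h)$, with $\dot W>0$ on $[0,t_g)$.

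For $t_1\in[0,t_g]$, set $c=W(t_1)=O(1/h)$ and $S_1=\gamma(t_1)=(1,0)+O(1/h)$. Along the orbit $r\gamma(t)$, the function $g_h$ has the sign of $c-rW(t)$. If $t_1<t_g$ and $r$ is near $1$, its first zero is simple and occurs at a time $t(r)$ with

$$t(1)=t_1,\qquad t'(1)=-W(t_1)/\dot W(t_1).\tag{11}$$

*Step 3: The rest of the revolution.* For $c=0$, we have $g_\ell=-v\dot v$. Along the orbit of Step 1, this function has simple zeros at both ends and is negative between them. Since $g_\ell(S_1)\le0$, the $f_\ell$-orbit from $S_1$ next meets $g_\ell=0$ transversally at $S_2=V(\delta\ell,1)+o(1)$.

Now follow $f_h$ from $S_2$. The quantity $X=v-\delta u$ starts at $\delta\mu+o(1)$, and

$$\dot X=(1+\delta^2)u,\qquad\dot v=-X/\delta-(\delta h-1/\delta)v.$$

As long as $X\in[\delta\mu/2,2\delta\mu]$ and $v\ge0$, the variable $v$ decreases and $u$ stays bounded. Moreover, $v$ reaches zero within time $O(h^{-1}\log h)$. So $X$ changes by $o(1)$, and the arc reaches $v=0$ at $u=-\mu+o(1)$.

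We locate the zeros of $g_h$ on this arc.

- Where $u\ge0$, we have $v\ge X\ge\delta\mu/2$, so $g_h>0$ for large $h$.
- Where $u<0$, $v\ge c$ and $v>0$, formula (6) gives $g_h>0$.
- Where $0\le v\le c$, we have $u=-\mu+o(1)$. For both $\beta=\ell$ and $\beta=h$,

$$\nabla g_h\cdot f_\beta=(c-v)(-\delta u-\beta v)+(2\delta hv-u)(u-\delta\beta v)\le\delta c|u|-u^2<0.\tag{12}$$

Since $g_h=cu\le0$ at $v=0$, there is exactly one zero $S_3=(-\mu,0)+o(1)$. It is simple, and it lies in $Q_2$ when $c>0$.

The same estimates, reflected through the origin, give the next switch $S_4=-\mu V(\delta\ell,1)+o(1)$. They also show that the following $f_h$-arc reaches $v=0$ at $u=\mu^2+o(1)$. No switch occurs before that point: $g_h>0$ where $u\le0$ as above, and $(c-v)u>0$ in $Q_4$.

*Step 4: The derivative of the return map.* At $S_2$ and $S_4$, the expression $\nabla g_\ell\cdot f_\beta$ is affine in $\beta$. Its two coefficients converge to those of

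$$v^2\big[\delta^2\ell(1+\ell)+(1-\delta^2\ell)\beta\big],$$

which are positive. Together with (12), this shows that the incoming and outgoing fields cross the switching curve in the same direction at $S_2$, $S_3$ and $S_4$. Fix $h$ large enough for all these statements.

For $\xi$ near $S_1$, let $\Psi(\xi)$ be the final value of $u$ obtained by starting with $f_\ell$ at $\xi$ and following the switches of Step 3. This function is smooth in $\xi$ and the parameters, and it is constant along $f_\ell$. For a variation $\zeta$, the sign of $\det[\zeta,f_\beta]$ is preserved along each arc by Liouville's formula. It is preserved at each switch by the preceding paragraph. At the end of the revolution, $\det[(1,0),f_h]=u>0$. Therefore

$$\nabla\Psi(S_1)\cdot\zeta=k\det[\zeta,f_\ell(S_1)],$$

where $k$ is positive and continuous on $[0,t_g]\times[\ell_1,\ell_2]$.

The return map on the positive $u$-axis is $\Pi(r)=\Psi(r\gamma(t(r)))$. Using (11) and $\det[f_h,f_\ell]=-(1+\delta^2)(h-\ell)uv$, we obtain

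$$\Pi'(1)=k\det[S_1,f_\ell(S_1)]+k(1+\delta^2)(h-\ell)\,u(S_1)v(S_1)\frac{W(t_1)}{\dot W(t_1)}.$$

This tends to $+\infty$ as $t_1\to t_g$, uniformly in $\ell$. For $t_1=0$ we have $c=0$, so $\Pi$ is linear and $\Pi'(1)=\Pi(1)$.

*Step 5: Closing the orbit.* Choose $\bar t<t_g$ close to $t_g$, and consider the rectangle $[0,\bar t]\times[\ell_1,\ell_2]$. The function $\Pi'(1)-\nu\Pi(1)$ is negative for $t_1=0$ and positive for $t_1=\bar t$. Since $\Pi(1)=\mu(\ell)^2+o(1)$, the function $\Pi(1)-1$ is positive for $\ell=\ell_1$ and negative for $\ell=\ell_2$.

The Poincaré–Miranda theorem [13] states that two continuous functions with these signs on opposite sides of a rectangle have a common zero. At that zero, $\Pi(1)=1$, $\Pi'(1)=\nu$ and $t_1>0$. Hence $c>0$, and the four switches are regular and lie in the required quadrants. Finally, $v(S_2)>2c$ because $c=O(1/h)$. $\square$

*Proof of Lemma 1, part 2:* The formulas (6) remain meaningful at $\delta=0$. For $\delta=s=0$, the unit circle is an orbit. On it, $g_\beta=(c-v)u$ has four simple zeros, two on $v=c$ and two on $u=0$. Following the sensitivities $h,\ell,h,\ell,h$ therefore defines a return map $\Pi(r;\delta,s)$ on the positive $u$-axis, smooth near $(1;0,0)$.

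For small $\delta,s>0$, these are the true switches and they are regular. At $S_2$ and $S_4$ we have $u=\delta\ell v^2/(v-c)$, with $v$ near $1$ and $-1$, respectively. Thus the location conditions of Definition 1 hold.

For $s=0$, we have $\Pi=e^{-2\pi\delta}r$. For $\delta=0$, the quantity $u^2+\beta v^2$ is constant on each arc. It drops by $(h-\ell)c^2$ at $S_1$ and $S_3$, and is multiplied by $h/\ell$ at $S_2$ and $S_4$. Hence

$$\Pi(r;0,s)^2=e^{4s}r^2-2c^2(e^{4s}+e^{2s})\sinh s.$$

Consequently, with an error that is $C^1$ in $r$,

$$\log(\Pi/r)=-2\pi\delta+2s(1-c^2/r^2)+O(\delta^2+s^2).$$

The implicit function theorem gives $s=\pi\delta/(1-c^2)+O(\delta^2)$ with $\Pi(1)=1$. The multiplier is $1+4c^2s+O(\delta^2)$, which lies in $(1,2)$ for small $\delta$. $\square$

*Proof of Lemma 2:* Let $\Gamma$ be the base cycle, let $P=S_2$, and put $y=x_2(P)$. By (4), $y<0$. Near $P$, the curve $\Sigma=\{\dot J_2^{\rm HL}=0\}$ is the graph

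$$u=U(v)=\frac{\delta\ell v^2}{v-c},\qquad U'=\delta\ell\,\frac{v(v-2c)}{(v-c)^2}\in(0,\delta\ell).$$

We use $\rho=v-v(P)$ as a coordinate on $\Sigma$. By (4), $dx_2/d\rho<0$.

*Step 1: The payoff of agent 1.* Take

$$d_1=-m_1y+x_1(P)-\frac{u(P)^2}{hv(P)}.$$

Let $q_\beta=u^2+\beta v(-x_1+m_1x_2+d_1)$, which is $\dot J_1$ for $\alpha_1=1$ and $\alpha_2=\beta$. Then

$$q_h(P)=0,\qquad q_\ell(P)=(1-\ell/h)u(P)^2>0.\tag{13}$$

As $m_1\to\infty$, we have $q_\beta/m_1\to\beta v(x_2-y)$ in $C^1$ on compact sets.

Along $\Gamma$, the coordinate $x_2$ increases where $v>0$ and decreases where $v<0$. Thus $v(x_2-y)$ has exactly four zeros on $\Gamma$, all simple. They are the two points with $v=0$, the point $P$, and one point with $v<0$. The last lies in $Q_4$ by (4). None of the four is $S_1$, $S_3$ or $S_4$, and $u\ne0$ at each. We can therefore fix $m_1$ so large that $d_1>0$ and the following hold.

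- (a) At each of $S_1,S_3,S_4$, the values $q_\ell$ and $q_h$ have the same nonzero sign.
- (b) Near $P$, we have $\nabla q_\beta\cdot f_\beta>0$ for both $\beta$, and $dq_h/d\rho<0$.
- (c) Along $\Gamma\setminus\{P\}$, the rate of agent 1 has exactly four zeros. They are simple, are interior to the smooth arcs, and have $u\ne0$.

In (c), three zeros are perturbations of those listed above. The fourth lies shortly before $P$, by (13) and (b).

Now let $d_1$ vary slightly. By (b), $q_h$ has a unique zero $\rho_0$ on $\Sigma$ near $P$. Since $\partial q_h/\partial d_1=hv>0$, we may use $\rho_0$ as the parameter in place of $d_1$.

*Step 2: The return without a flash.* Start at $\rho\in\Sigma$ with the HH field, and ignore the sign of $q_h$ while leaving a neighborhood of $P$. Then follow the three switches of agent 2 in (a) and the four switches of agent 1 in (c), until the next arrival at $\Sigma$. All crossings are transversal, so this defines a map $M(\rho;\rho_0,\varepsilon)$ that is smooth near $(0;0,0)$. For $\varepsilon=0$ it is the return map of the base system. Hence

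$$M(0;\rho_0,0)=0,\qquad\partial_\rho M(0;\rho_0,0)=\nu.$$

For small $\varepsilon>0$, these seven switches are regular and no others occur. Indeed, at a switch of agent 1, its new rate is $\pm\varepsilon u^2$ with the required sign. That rate continues in the same direction, because the rates and fields of the two modes are $C^1$-close. The rate of agent 2 stays away from zero there. The switches of agent 2 are covered by (a), and the remaining parts of the orbit by compactness. By (13), the final mode is HL.

If $\rho<\rho_0$, then $q_h>0$ on arrival, and $q_h$ increases near $P$ by (b). The switch to HH is regular, and the true return is $M(\rho)$.

*Step 3: The return with a flash.* If $\rho\ge\rho_0$, the switch of agent 2 changes $\dot J_1$ from $q_\ell>0$ to $q_h\le0$. Agent 1 switches at once. In mode LH,

$$\dot J_1^{\rm LH}=q_h-\varepsilon u^2<0.$$

Also $\dot J_2^{\rm LH}>0$ for small $\varepsilon$, because $g_h(P)=\delta(h-\ell)v(P)^2>0$. Thus the mode stays LH until $q_h-\varepsilon u^2$ vanishes, when a regular switch to HH occurs.

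By (b), the duration $\tau(\rho;\rho_0,\varepsilon)$ of this episode extends smoothly to a neighborhood of $(0;0,0)$, with

$$\tau(\rho_0;\rho_0,0)=0,\qquad\partial_\varepsilon\tau(0;0,0)=\frac{u^2}{\nabla q_h\cdot f_h}\Big|_P>0.\tag{14}$$

We describe its effect by a discontinuity map, a technique due to Nordmark [14]. Follow the LH field from $\rho$ for time $\tau$, and then follow $f_h$ backward to a point $D\in\Sigma$. Since $D=\rho$ whenever $\varepsilon=0$ or $\tau=0$, we can write

$$D=\rho-\varepsilon\tau\,a(\rho,\tau,\varepsilon)\tag{15}$$

with $a$ smooth. The LH field is $f_h-\varepsilon u(-\delta,1)$, and the tangent to $\Sigma$ is $(U',1)$. Projecting along $f_h$ gives

$$a(0,0,0)=\frac{u\det[(-\delta,1),f_h]}{\det[(U',1),f_h]}\bigg|_P=\frac{(1+\delta^2)huv}{(U'+\delta)u+(1-\delta U')hv}\bigg|_P>0,$$

where we used $P\in Q_1$ and $\delta U'<\delta^2\ell<1$. The true return for $\rho\ge\rho_0$ is $M(D(\rho))$.

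*Step 4: Centering and rescaling.* By (14) and (15), the downward jump of the return map at $\rho_0$ is

$$j=M(\rho_0)-M(D(\rho_0))=\varepsilon^2\hat\jmath(\rho_0,\varepsilon),$$

where $\hat\jmath$ is smooth and $\hat\jmath(0,0)>0$. For $\varepsilon=0$, the equation

$$M(\rho_0;\rho_0,\varepsilon)-\rho_0=j/2$$

has the simple root $\rho_0=0$, since $\nu\neq1$. It therefore has a solution $\rho_0(\varepsilon)\to0$.

Use this value, and set $z=(\rho-\rho_0)/j$. Then $F(0^-)=\frac12$ and $F(0)=-\frac12$. On $|z|\le Z$, the derivatives of both branches tend uniformly to $\nu$, because $\partial_\rho D=1+O(\varepsilon)$. This proves properties 1 and 2, and the claim about the length.

For property 3, keep $\varepsilon$ and the scale $j$ fixed. The curve $\Sigma$ is crossed transversally, the threshold is a simple zero of $\dot J_1^{\rm HH}$ on $\Sigma$, and the signs after a flash are strict. All other switches are regular. Hence the threshold and both extended branches depend smoothly on all parameters. $\square$

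*Proof of Proposition 1:* The points that share their first $n$ flash symbols form an interval on which $F^n$ is continuous with derivative at least $\nu_0^n$. This interval has length at most $|I|\nu_0^{-n}$. Part 1 follows.

For part 2, we use two results on piecewise $C^2$ interval maps with $\inf|F'|>1$. First, the Cesàro averages of the push-forwards of any probability density converge in $L^1$ to an invariant density [15]. Second, the invariant probability density is unique when there are only two branches [16]. The resulting measure is therefore ergodic. Let $p$ be the mass it gives to $[0,Z]$.

Let $B$ be the set of points whose flash frequency does not converge to $p$. Then $F^{-1}(B)=B$, and $B$ is null for the invariant measure by Birkhoff's theorem. If $B$ had positive Lebesgue measure, the first result, applied to its normalized indicator, would give an invariant density supported in $B$. This contradicts uniqueness. Finally, if $p\in\{0,1\}$, a set of positive length would have a constant flash sequence, contrary to part 1. $\square$

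*Proof of Lemma 3:* If $u$ and $v$ eventually keep their weak signs, then $x_1$ and $x_2$ are eventually monotone. A bounded trajectory of this kind converges. Its limit is $x^*$, since $|\dot x_1|\ge\alpha_1^{\rm L}|u|$ and $|\dot x_2|\ge\alpha_2^{\rm L}|v|$.

If $\chi\ge0$, reflect $x_2$ if necessary so that $a^1_{12},a^2_{12}\ge0$. The linear equations for $(u,v)$ then have nonnegative off-diagonal coefficients, so $\overline{Q}_1$ and $\overline{Q}_3$ are forward invariant. A trajectory either enters one of them or stays in one of $Q_2,Q_4$. The preceding paragraph applies.

Let $\chi<0$. By (5), the half-axes are crossed only counterclockwise. The quarter turn $(u,v)\mapsto(v,-u)$ preserves (5), with $\alpha_1$ and $\alpha_2$ exchanged. In $Q_1$,

$$\tfrac{d}{dt}(u+\delta v)=-(1+\delta^2)\alpha_2v<0.\tag{16}$$

Thus the norm grows by at most a fixed factor during a stay in any quadrant. In particular, a trajectory with finitely many crossings is bounded and converges. For the other trajectories, it suffices to bound the gain over a half turn by a constant less than one.

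First take constant sensitivities $\alpha_1=e^s$ and $\alpha_2=e^{-s}$, and put $p=\delta\sinh s$. The variable $w=e^{-s}v/u$ satisfies $\dot w=1+2pw+w^2$. Hence $Q_1$ is crossed exactly when $p>-1$, in time

$$T(p)=\int_0^\infty\frac{dw}{1+2pw+w^2}.$$

By Liouville's formula, $u\dot v-v\dot u$ decays at rate $2\delta\cosh s$. A crossing from $(r,0)$ to $(0,r')$ therefore has

$$\log(r'/r)=G(s)\triangleq s-\delta\cosh s\;T(\delta\sinh s).$$

For $|p|<1$, we have $T(p)=\arccos p/\sqrt{1-p^2}$. This gives $(1-p^2)T'=pT-1$, which extends analytically to all $p>-1$. It follows that

$$G'(s)=-(1+\delta^2)\,T'(\delta\sinh s).$$

The integral shows that $T$ is convex, so $G$ is concave. Since $T(0)=\pi/2$ and $T'(0)=-1$, concavity and (16) give

$$G(s)\le-\tfrac{\pi\delta}2+(1+\delta^2)s,\qquad G(s)<-\log\delta.\tag{17}$$

For varying sensitivities, put $\kappa=\alpha_1/\alpha_2$. In $Q_1$ the coordinate $u$ decreases, and

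$$-\frac{dv}{du}=\frac{\kappa u-\delta v}{\delta\kappa u+v}$$

is increasing in $\kappa$. Define $s_1,s_2$ by $e^{2s_1}=\alpha_1^{\rm H}/\alpha_2^{\rm L}$ and $e^{2s_2}=\alpha_2^{\rm H}/\alpha_1^{\rm L}$. If $\delta\sinh s_1\le-1$, an invariant ray of the constant system is a barrier, and $Q_1$ cannot be crossed. Otherwise, scalar comparison bounds the logarithmic gain across $Q_1$ by $G(s_1)$. The same holds for $Q_3$, and for $Q_2,Q_4$ with $s_2$.

Since $s_1+s_2=\frac12\log\lambda$, the bounds (17) give $G(s_1)+G(s_2)<0$ under either hypothesis. $\square$

*Proof of Theorem 1:* Statement 3 implies statement 2 by Definition 2. Statement 2 implies statement 1 by Lemma 3.

Assume statement 1, so that $0<\delta<1$. Choose $\nu\in(\nu_-,\nu_+)$ and

$$\frac12<Z<\frac1{2(\nu-1)}.$$

Both closed branches of (7) on $[-Z,Z]$ then take values in $(-Z,Z)$. Lemma 1 supplies a base cycle with multiplier $\nu$. For small $\varepsilon$, Lemma 2 gives a robust chaotic flash attractor with $\nu_-<F'<\nu_+$.

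For the last assertion, we use the following consequence of compactness. If $F$ is continuous on compact intervals $K_n$ and $F(K_n)\supset K_{n+1}$ for all $n$, then some point $z$ satisfies $F^n(z)\in K_n$ for all $n$.

Take $\nu=4$ and $Z=\frac14$. The image under $F_0$ of each of the intervals $\pm[\frac1{32},\frac14]$ contains $[-Z,Z]$ in its interior. By Lemma 2, the same is robustly true of $F$ for small $\varepsilon$. Every sequence of these two intervals is therefore followed by a trajectory. $\square$

*Proof of Theorem 2:* The lower bound follows from Lemma 3. Fix $c\in(0,\frac12)$. For small $\delta$, apply the proof of Theorem 1 to the cycle in part 2 of Lemma 1, with $\varepsilon\le\delta^2$ sufficiently small. This gives a robust chaotic flash attractor with

$$\log\lambda=2s-\log(1-\varepsilon)=\frac{2\pi\delta}{1-c^2}+O(\delta^2).$$

All four sensitivities in (5) tend to $1$ as $\delta\to0$, so the eigenvalues of every mode tend to $\pm\mathrm i$. Letting first $\delta\to0$ and then $c\to0$ proves the asymptotic formula, with or without the eigenvalue requirement. $\square$

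*Proof of Theorem 3:* For (9), we have $u=-x_1-x_2/\sigma$ and $v=x_1-\eta x_2=-u-\sigma x_2$. While agent 1 uses $\alpha_1^{\rm H}$,

$$\dot u=-\sigma u+x_2,\qquad\dot x_2=-u-\sigma x_2,\qquad\dot J_1=\sigma(u^2+x_2^2-v).\tag{18}$$

The solution starting at $v=0$, $x_2=-r$ satisfies

$$\begin{aligned}
u&=re^{-\sigma t}(\sigma\cos t-\sin t),&v&=(1+\sigma^2)re^{-\sigma t}\sin t,\\
x_1&=re^{-\sigma t}(2\sin t-\eta\cos t),&\dot J_1&=\sigma(1+\sigma^2)re^{-2\sigma t}\big(r-R(t)\big).
\end{aligned}$$

Let $F$ now denote the return map in the coordinate $r$. Since $\max_{[0,2\pi]}R<7.5$, no switch occurs during a revolution that starts at $r\in[10,20]$. On that interval, $F(r)=e^{-2\pi\sigma}r$.

Next, let $r=R(t)$ with $t\in[0.02,0.77]$. On $[0,t]$ we have $R'>0$ and $u>0$. Thus agent 1 first switches at time $t$, the switch is regular, and

$$x_1=\xi\triangleq\sin t\,(2\sin t-\eta\cos t)>0 .$$

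Write $\alpha=\alpha_1^{\rm L}$ and $p=\partial J_1/\partial x_2$. At the switch, $p=-\alpha_1^{\rm H}u^2/v<0$. Afterwards,

$$\dot x_1=\alpha u,\qquad\dot v=\alpha u-\eta v,\qquad\dot J_1=\alpha u^2+vp.$$

All estimates below are uniform in $t$. For $\alpha=0$, the coordinate $x_1$ is frozen, $x_2$ increases to $\xi/\eta$, and $p$ decreases. Hence, for any fixed $T$ and small $\alpha$, the rate $\dot J_1$ stays negative for a further time $T$. For large $T$, the state is then close to $(\xi,\xi/\eta)$. In a neighborhood of that point, $u,p\le-\kappa$ for some fixed $\kappa>0$.

Let $v_T$ be the value of $v$ at that moment. While the state stays in this neighborhood with $v\ge0$, integrating $\dot v\le-\kappa\alpha-\eta v$ gives

$$\kappa\alpha\,\Delta t+\eta\,\Delta x_2\le v_T.$$

Both coordinates therefore move by $O(v_T)$. For large $T$, the arc stays in the neighborhood and would reach $v=0$, where $\dot J_1>0$. So $\dot J_1$ vanishes earlier, at a point with $v=\alpha u^2/|p|=O(\alpha)$. There $\dot x=O(\alpha)$, and

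$$\ddot J_1=\dot vp+O(\alpha^2)\ge\kappa^2\alpha+O(\alpha^2)>0.$$

The switch back to $\alpha_1^{\rm H}$ is therefore regular.

After this switch, $\dot J_1$ is bounded below by a positive constant until the trajectory reaches $v=0$, which takes time $O(\alpha)$. Since $T$ was arbitrarily large, $x_2=\xi/\eta+o(1)$ there as $\alpha\to0$. By (18), there is no switch while $v\le0$, and this half turn multiplies the amplitude by $e^{-\sigma\pi}$. Consequently, for small $\alpha$, the map $F$ is continuous on $[R(0.02),R(0.77)]$, and

$$F(R(t))\to\Phi(t)\quad\text{uniformly as }\alpha\to0.$$

With $t_j$ as in Example 2, put $K_j=[R(t_0),R(t_{j+1})]$ for $0\le j\le4$, and $K_5=[10,20]$. The table gives

$$\Phi(t_0)<R(t_0),\qquad\Phi(t_j)>R(t_{j+1})\quad(1\le j\le4),\qquad\Phi(t_5)>20.$$

For small $\alpha$, it follows that $F(K_j)\supset K_{j+1}$ for $0\le j\le4$, and that $F(K_0)\supset K_0$. Moreover,

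$$F(K_5)\supset[0.0186,0.0371]\supset K_0.$$

One can therefore pass from $K_5$ back to $K_5$ in any number $n\ge6$ of steps by waiting in $K_0$, or stay in $K_0$ forever. The intervals $K_0,\dots,K_4$ lie in $[0.02,1.51]$. The covering argument in the proof of Theorem 1 gives the required trajectory. $\square$
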